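# Second-order online learning via algorithmic equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent on a reparameterized convex loss is usually analyzed as an imperfect copy of mirror descent. We show that it can be exponentially better than every mirror descent with preset step sizes, because its discretization error can carry out the matrix update of the Online Newton Step. For any convex body in $\mathbb R^d$ we construct a smooth reparameterization with $\mathrm{poly}(d,\log T)$ parameters on which projected online gradient descent, with step size one, has $\mathrm{poly}(d,\log T)$ regret against adversarial exp-concave losses. Its predictions lie in a small neighborhood of the body. A wider, explicit polynomial reparameterization on the unit ball predicts inside the body and has regret $O(d\log T)$. In contrast, mirror descent with any regularizer and gradient flow on any reparameterization have regret $\Omega(T^{1/3})$ under every preset schedule. The main tool is a quantitative embedding theorem that turns Riemannian gradient descent, up to third-order terms, into Euclidean projected gradient descent on a convex set.

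## 1 Introduction

Writing a decision as $x=q(u)$ and running gradient descent on $u$ makes a convex problem non-convex. It also changes the algorithm, which now moves $x$ in a geometry determined by $q$. This is one of the few ways in which the effect of an architecture on training can be studied exactly.

The standard description of the new algorithm is mirror descent. Amid and Warmuth [3] showed that gradient flow on $u$ is mirror flow on $x$ whenever $J_qJ_q^\top$ is the inverse Hessian of a regularizer. They asked whether the discrete algorithms have matching guarantees. Ghai, Lu and Hazan [10] proved an $O(T^{2/3})$ regret bound by treating online gradient descent (OGD) as a perturbation of online mirror descent (OMD). Barakat et al. [7] improved the bound to $O(\sqrt T)$.

### 1.1 Beyond the Amid–Warmuth Question

In these works mirror descent is the benchmark, and discretization is a source of error. We ask whether that benchmark is the true limit:

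> Can the choice of parameterization alone give constant-step gradient descent the worst-case guarantees of a second-order method?

Exp-concave losses, such as those of bounded least-squares and logistic regression, are the natural test. The Online Newton Step (ONS) [11] has regret $O(d\log T)$ on them. It achieves this by learning a full preconditioning matrix from the gradients.

### 1.2 Statement of Results

We answer the question affirmatively. We keep the algorithm of [10], including its Euclidean projection onto a convex set and its bounded derivatives. We allow $q$ to have more inputs than outputs.

- **A wide model (Theorem 1).** On a normalized version of the quadratic reparameterization, constant-step OGD has regret $O(d\log T)$. The gradient flow of this model is exactly a mirror flow.
- **A small model (Theorem 2).** Our main result obtains $\mathrm{poly}(d,\log T)$ regret with only $\mathrm{poly}(d,\log T)$ parameters. Each OGD step is a slightly perturbed step of a damped ONS.
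- **A general equivalence (Theorem 3).** For every slowly varying analytic metric, Riemannian gradient descent agrees to second order with OGD on a convex set. The dimension of that set depends only logarithmically on the size of the metric and polylogarithmically on the accuracy.
- **A separation (Theorem 4).** With preset step sizes, OMD and reparameterized gradient flow have regret $\Omega(T^{1/3})$. The improvement therefore comes from discretization.

These results concern the power of parameterization and do not give faster implementations of ONS. Both models depend on the horizon. The wide model has $T^{O(d)}$ parameters. The small model comes from a probabilistic construction, has large exponents, and may predict slightly outside the comparator set.

### 1.3 Related Works

Li et al. [15] showed that gradient flow on a commuting parameterization is a mirror flow. Using Nash's theorem, they also realized every mirror flow as a gradient flow on a submanifold. Theorem 3 builds on that idea, but it must control a finite step, a convex domain, and the dimension. The discrete regret bounds of [4, 7, 10] aim to recover those of mirror descent.

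Arora, Cohen and Hazan [5] proposed that overparameterization acts as a preconditioner. Normalization is known to tune scalar learning rates through a discretization effect [6, 23]. Abbe and Sandon [1] showed that SGD on suitably designed networks emulates efficient learners from i.i.d. samples, up to polynomial overhead. To our knowledge, no polylogarithmic regret bound for adversarial exp-concave losses was known for constant-step OGD on any reparameterization.

The proof of Theorem 1 uses multiplicative factors of the kind found in iProd [13], and the view of ONS as exponential weights [12]. The metric behind Theorem 2 modifies the Fisher metric of the Gaussian family [19]. A barrier replaces the ONS projection in [16]. Our embedding combines Gaussian kernel embeddings [8, 22], random projection followed by isometric correction [20], Nash's normal perturbation [17], and a finite iteration in the style of Källén [18]. The second-order agreement between geodesics and projection onto a submanifold is due to [2]. We additionally need the projection onto its *convex hull* to land on the submanifold.

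## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean or Hermitian norm, $\|\cdot\|$ for the operator norm, and $\|x\|_A^2=x^\top Ax$ for real $x$. Transposition never conjugates. The Jacobian of $q$ is $J_q$, Euclidean projection is $\Pi$, and $D_R$ is the Bregman divergence of $R$. The unit ball of $\mathbb R^d$ is $B$, and $K_\tau=K+\tau B$. The letters $C,c$ and the notation $O(\cdot)$ refer to positive absolute constants, which may change from line to line.

### 2.2 Online Exp-concave Optimization

In round $t\le T$ the learner predicts $x_t$, suffers $f_t(x_t)$ and observes $g_t=\nabla f_t(x_t)$. Regret is measured against the best point of a set $K$. For $x^*\in K$ put
$$r_t=g_t^\top(x_t-x^*).$$

A loss $f$ is $\alpha$-exp-concave if $e^{-\alpha f}$ is concave. On a domain of diameter at most $4$, with gradients of norm at most $1$, [11, Lemma 3] gives
$$f_t(x_t)-f_t(x^*)\le r_t-\gamma_\alpha r_t^2,\qquad \gamma_\alpha=\min\{1/64,\alpha/4\}.$$
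It is therefore enough to prove
$$\sum_t r_t\le\gamma\sum_t r_t^2+\frac{P}{\gamma}\qquad\text{for all }x^*\in K. \tag{1}$$
With $\gamma=\gamma_\alpha$, this bounds the regret by $P/\gamma_\alpha$.

### 2.3 The Newton step as a geodesic step

Let $G(y)$ be a Riemannian metric on an open subset of $\mathbb R^n$. Its Christoffel symbols are defined by
$$G[\Gamma_y(v,v),h]=(\partial_vG)[v,h]-\tfrac12(\partial_hG)[v,v]. \tag{2}$$
To second order, a geodesic step from $y$ with velocity $v$ ends at $y+v-\frac12\Gamma_y(v,v)$.

Take $y=(x,A)$ with the metric $\dot x^\top A\dot x+\frac1{4\gamma}\operatorname{tr}((A^{-1}\dot A)^2)$, and a loss that depends only on $x$. The negative Riemannian gradient is $v=(-A^{-1}g,0)$, so the flow never changes $A$. However, (2) gives
$$y+v-\tfrac12\Gamma_y(v,v)=(x-A^{-1}g,\;A+\gamma gg^\top).$$
The second-order term is the matrix update of ONS.

### 2.4 Assumptions

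**Assumption 1.** We have $T\ge2$, and $K$ is a convex body with $0\in K\subset B$. The gradients satisfy $|g_t|\le1$ and may be chosen adaptively.

The next assumption is used only in the equivalence theorem, and we will verify it for our metric. Let $Y\subset\mathbb R^n$ be compact and let $G$ be positive definite on $Y$. Put $\|h\|_y=|G(y)^{1/2}h|$ and
$$U(\sigma)=\{y+h:\ y\in Y,\ h\in\mathbb C^n,\ \|h\|_y<\sigma\},\qquad \Omega(\sigma)=U(\sigma)\cap\mathbb R^n.$$

**Assumption 2.** The metric $G$ is a holomorphic symmetric matrix function on $U(\rho)$ and is real on $\Omega(\rho)$. For $y\in Y$ and $\|h\|_y<\rho$,
$$\|G(y)^{-1/2}G(y+h)G(y)^{-1/2}-I\|\le\|h\|_y/\rho .$$
Moreover, $|y|\le\Lambda$ and $\|G(y)\|\le\Lambda$ on $Y$, where $\Lambda\ge2$.

## 3 Algorithm

The learner runs Algorithm 2. Algorithm 1 appears only in the analysis. When $R=0$ and $\beta=0$, it reduces to the update of Section 2.3.

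> **Algorithm 1: Damped Online Newton Step**
>
> Input: a convex function $R$ and parameters $\gamma,\beta,\zeta,\lambda$. Set $(x_1,A_1,w_1)=(0,\lambda I,1)$.
>
> For $t=1,\dots,T$: predict $x_t$ and observe $g_t$. Put $W_t=\nabla^2R(x_t)$, $H_t=A_t+w_tW_t$ and $s_t=g_t^\top H_t^{-1}g_t$. Update
> $$\begin{aligned}x_{t+1}&=x_t-H_t^{-1}g_t,\\ A_{t+1}&=A_t+\gamma g_tg_t^\top-\gamma\beta s_t(A_t-\zeta w_tW_t),\\ w_{t+1}&=w_t-(1+\zeta)\gamma\beta s_tw_t.\end{aligned}$$

> **Algorithm 2: Online Gradient Descent**
>
> Input: a compact convex set $K'\subset\mathbb R^N$, a map $q$, a point $u_1\in K'$ and a step size $\eta$.
>
> For $t=1,\dots,T$: predict $x_t=q(u_t)$ and update
> $$u_{t+1}=\Pi_{K'}\big(u_t-\eta\nabla(f_t\circ q)(u_t)\big).$$

**Theorem 1.** Under Assumption 1, there are $N\le(3T)^d$ points $a_j\in K$ and a unit vector $u_1$ with the following property. Let $K'$ be the unit ball of $\mathbb R^N$ and let
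$$q(u)=(2-|u|^2)\sum_j u(j)^2a_j.$$
For every $0<\gamma\le1/4$, Algorithm 2 with $\eta=\gamma/2$ predicts in $K$ and satisfies (1) with $P=O(d\log T)$.

**Theorem 2.** Under Assumption 1, let $\tau\in(0,1]$, $\gamma\in[1/T,1]$ and $\kappa=(8d/\tau)\log(24T/\tau)$. For some $N\le\kappa^C$, there exist

- a compact convex set $K'$ inside the ball of radius $2$ in $\mathbb R^N$, and a point $u_1\in K'$;
- a smooth map $q:\mathbb R^N\to K_\tau$ whose first and second derivatives are bounded by an absolute constant,

such that Algorithm 2 with $\eta=1$ satisfies (1) with $P=\kappa^C$.

Thus, on losses that are $\alpha$-exp-concave on the prediction set, the two regret bounds are
$$O\big((1+1/\alpha)\,d\log T\big)\qquad\text{and}\qquad(1+1/\alpha)\,\mathrm{poly}(d,\log T,1/\tau).$$
The second bound is trivial if $\gamma_\alpha<1/T$.

**Remark.** Inequality (1) also helps offline. Apply Theorem 1 with $\gamma=1/4$ to subgradients of a fixed convex $1$-Lipschitz function with minimizer $x^*$. Then $0\le r_t\le2$, so $\sum_tr_t=O(d\log T)$. The average prediction of constant-step gradient descent has error $O(d\log T/T)$, without smoothness or strong convexity.

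**Theorem 3.** Let $k\ge1$ be an integer, and let Assumption 2 hold with $\rho\ge Cn^{10}k^4$. Let $X:\mathbb R^n\to\mathbb R^d$ be linear, with $X\Omega(1)\subset\mathcal D$ for a convex set $0\in\mathcal D\subset2B$. For some $N\le Cn^9k^4\log\Lambda$, there exist

- a compact convex set $K'$ inside the ball of radius $2$ in $\mathbb R^N$;
- a map $\iota:\Omega(1)\to K'$;
- a smooth map $q:\mathbb R^N\to\mathcal D$ with first and second derivatives bounded by $C$,

with the following properties. For $y\in Y$ we have $q(\iota(y))=Xy$. If $g\in\mathbb R^d$ and $v=-G(y)^{-1}X^\top g$ satisfies $\|v\|_y\le c$, then
$$\Pi_{K'}\big(\iota(y)-J_q(\iota(y))^\top g\big)=\iota(y^+)$$
for a point $y^+$ with
$$\big\|y^+-y-v+\tfrac12\Gamma_y(v,v)\big\|_y\le C\big(\|v\|_y^3+2^{-k}\big).$$

**Theorem 4.** Let $K=[-1,1]$, allow predictions in $[-2,2]$, and fix $\eta_1,\dots,\eta_T\ge0$ in advance. Consider either of the following learners.

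- (a) OMD, lazy or not, with these step sizes and any differentiable strictly convex regularizer.
- (b) For any $N$ and any smooth $q:\mathbb R^N\to\mathbb R$, the learner that follows the flow $\dot u=-\nabla(f_t\circ q)(u)$ for time $\eta_t$ after round $t$. We assume that this flow exists.

Some sequence of $1$-Lipschitz, $\frac14$-exp-concave losses forces regret $\Omega(T^{1/3})$. The implied constant is absolute.

## 4 Analysis of the Wide Model

*Proof of Theorem 1.* Let $\{a_j\}$ be a maximal $1/T$-separated subset of $K$. Then $N\le(1+2T)^d\le(3T)^d$, and the Voronoi cell $C_j\subset K$ of $a_j$ lies within $1/T$ of $a_j$. Set $u_1(j)^2=\operatorname{vol}C_j/\operatorname{vol}K$. Since $0\le(2-|u|^2)|u|^2\le1$ on $K'$ and $0\in K$, we have $q(K')\subset K$.

**The iterates.** At a unit vector, $\partial_jq=2u(j)(a_j-q(u))$. Put $r_t(a)=g_t^\top(x_t-a)$, so that $|\gamma r_t(a)|\le1/2$ on $K$. If $|u_t|=1$, the gradient step multiplies $u_t(j)$ by $1+\gamma r_t(a_j)$. Since $\sum_ju_t(j)^2r_t(a_j)=0$, the new squared norm is
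$$1+\gamma^2V_t,\qquad V_t=\sum_ju_t(j)^2r_t(a_j)^2.$$
The projection therefore returns the iterate to the sphere. With $F_t(a)=\prod_{i<t}(1+\gamma r_i(a))^2$, induction gives
$$u_t(j)^2=\frac{u_1(j)^2F_t(a_j)}{Z_t},\qquad Z_t=\sum_ju_1(j)^2F_t(a_j)=\prod_{i<t}(1+\gamma^2V_i).$$

The function $\log F_t$ is $T$-Lipschitz on $K$. Compare the sum defining $Z_{T+1}$ with an integral, and restrict the integral to $x^*+(K-x^*)/T$. This gives $Z_{T+1}\ge e^{-3}T^{-d}F_{T+1}(x^*)$. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain
$$2\gamma\sum_tr_t-2\gamma^2\sum_tr_t^2\le3+d\log T+\gamma^2\sum_tV_t. \tag{3}$$

**The variances.** Let $\mu_t$ be the probability measure on $K$ with density proportional to $F_t(a)e^{-|a|^2/2}$. Let $M_t=I+\gamma^2\sum_{i<t}g_ig_i^\top$. The negative logarithm of the density has Hessian
$$I+\sum_{i<t}\frac{2\gamma^2g_ig_i^\top}{(1+\gamma r_i(a))^2}\succeq\tfrac12M_t.$$
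By the Brascamp–Lieb inequality [9], a density $e^{-V}$ on a convex set with $\nabla^2V\succeq Q\succ0$ has covariance at most $Q^{-1}$. Hence $\operatorname{Cov}\mu_t\preceq2M_t^{-1}$.

The Lipschitz bound also gives $u_t(j)^2\le e^3\mu_t(C_j)$. The variance $V_t$ is at most the second moment about the mean of $\mu_t$, so
$$V_t\le e^3\big(4g_t^\top M_t^{-1}g_t+2T^{-2}\big).$$
Finally, $\gamma^2g_t^\top M_t^{-1}g_t\le2\log(\det M_{t+1}/\det M_t)$ and $\det M_{T+1}\le(1+T)^d$. Thus $\gamma^2\sum_tV_t=O(d\log T)$, and (3) gives the theorem. ∎

Under gradient flow, the same model has $u(j)^2\propto u_1(j)^2e^{\theta^\top a_j}$ with $\dot\theta=-4\nabla f(x)$. This is mirror flow with dual potential $\log\sum_ju_1(j)^2e^{\theta^\top a_j}$. The curvature $\gamma^2g_ig_i^\top$ used above is absent from it.

## 5 Analysis of the Equivalence

We prove Theorem 3. The *chart at* $y\in Y$ is the affine coordinate system $z\mapsto y+G(y)^{-1/2}z$. In this chart, $\|G(z)-I\|\le|z|/\rho$. We repeatedly apply Cauchy's estimates along complex lines, which introduces no dependence on the dimension.

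Let $\delta_0$ be a small absolute constant, to be fixed last. Until then, the constants $C$ do not depend on it.

### 5.1 An embedding with a Gaussian kernel

**Lemma 5.** Suppose $\rho\ge n^{10}k^4/\delta_0^2$, and let $N=\lceil n^9k^4\delta_0^{-2}\log\Lambda\rceil$. There is a holomorphic map $\iota:U(6)\to\mathbb C^N$, real at real points, with $|\iota|\le C$, such that in every chart and for $|z|<6$,
$$\|J_\iota(z)^\top J_\iota(z)-G(z)\|\le2^{-k}, \tag{4}$$
$$\big|\iota(z)^\top\iota(z')-e^{-(z-z')^\top(z-z')/2}\big|\le C\delta_0. \tag{5}$$
In (5), $z'$ may be any complex point with $|z'|<6$, or the coordinate of any point of $\Omega(2)$, however distant.

*Proof.* Put $\delta=\delta_0/(n^4k^2)$. Decreasing $\rho$ preserves Assumption 2, so we may assume $\rho=(n/\delta)^2$.

**Step 1: Hilbert space.** For $p\in U(10)$ define $\psi(p)\in L^2(\mathbb R^n)$ by
$$\psi(p)(a)=(2/\pi)^{n/4}\det G(p)^{1/4}\,e^{-(a-p)^\top G(p)(a-p)}.$$
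Here $\operatorname{Re}G(p)\succ0$, and we take the branch that is positive on real matrices. In a chart, after a unitary change of the variable $a$, this function becomes
$$\psi_{z,E}(a)=(2/\pi)^{n/4}\det(I+E)^{1/4}\,e^{-(a-z)^\top(I+E)(a-z)},\qquad E=G(z)-I.$$
For any symmetric $E$ with $\|E\|\le1/(2n)$, and for $|\operatorname{Im}z|\le10$,
$$|\psi_{z,E}(a)|^2\le C(2/\pi)^{n/2}e^{-2(1-1/(2n))|a-\operatorname{Re}z|^2}. \tag{6}$$
So $\psi$ is bounded by $C$ and is holomorphic as a map into $L^2$. The Schwarz lemma in $E$ gives $|\psi_{z,E}-\psi_{z,0}|_{L^2}\le Cn\|E\|$. A Gaussian integral gives
$$\int\psi_{z,0}\,\psi_{z',0}=e^{-(z-z')^\top(z-z')/2}.$$
When $|z'|\le\sqrt\rho$, these facts prove (5) for $\psi$, with radius $10$ in place of $6$ and error $C\delta$.

Now let $z'$ be the coordinate of $y'\in\Omega(2)$, with $|z'|>\sqrt\rho$. Consider the ellipsoids of radius $\sqrt\rho/8$ around $y$ and $y'$, each in the norm of its own center. We claim that they are disjoint. Choose $y''\in Y$ with $\|y'-y''\|_{y''}<2$. If $a$ were a common point, consecutive matrices in the list $G(y'),G(y''),G(a),G(y)$ would be within a factor $1.1$ of each other, by Assumption 2. This would give $|z'|\le3\sqrt\rho/8$, a contradiction.

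By (6) and Markov's inequality, each of the two functions has $L^2$ norm at most $C\sqrt{n/\rho}\le C\delta$ outside its ellipsoid. Their product therefore integrates to $O(\delta)$. The Gaussian in (5) is also $O(\delta)$, so the estimate holds in this case too.

**Step 2: Reducing the dimension.** Let $S$ consist of the real and imaginary parts of $\psi(p)$ for $p\in U(8)$. Take a Euclidean net of $Y$ with mesh $\frac12\Lambda^{-1/2}$. The balls $|z|<9$ in the charts of this net cover $U(8)$, and $\psi$ is $C$-Lipschitz on each of them. Hence $S$ has an $\varepsilon$-net of size $(C\Lambda/\varepsilon)^{2n}$ for every $\varepsilon\le1$.

Project $S$ orthogonally onto the span of a $\delta$-net, which moves each point by at most $\delta$. Call the result $S'$. By Dudley's inequality [21, Section 8.1], the sets $S'\pm S'$ have Gaussian complexity $O(\sqrt{n\log\Lambda})$. Here the Gaussian complexity of a set is $\mathbb E\sup_x|\langle\mathbf g,x\rangle|$, with $\mathbf g$ standard Gaussian.

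Let $\mathbf A$ have $N$ rows and independent $\mathcal N(0,1/N)$ entries. The matrix deviation inequality [21, Theorem 9.1.1] bounds $\mathbb E\sup_x\big||\mathbf Ax|-|x|\big|$ by $C/\sqrt N$ times the Gaussian complexity. On $S'\pm S'$ this bound is $O(\delta)$. By polarization, some real linear map into $\mathbb R^N$ preserves all inner products in $S$ up to $C\delta$. Let $\iota_0$ be its composition with $\psi$. Then $|\iota_0|\le C$ on $U(8)$, and $\iota_0$ satisfies (5) with radius $8$ and error $C\delta$.

**Step 3: Correcting the metric.** At a point $|z|<7$ of a chart, define
$$V(a,Q)=\sum_ia_i\partial_i\iota_0+\sum_{i,j}Q_{ij}\partial_{ij}\iota_0$$
for vectors $a$ and symmetric matrices $Q$, the latter with the Frobenius norm. Then $\|V\|\le Cn$. Differentiate the kernel estimate at $z'=z$. It follows that $V^\top V$ is within $Cn^2\delta$ of the real operator with quadratic form
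$$a^\top a+2\operatorname{tr}(Q^2)+(\operatorname{tr}Q)^2.$$
That operator is at least $I$, so $\|(V^\top V)^{-1}\|\le2$.

For a symmetric form $Q$, put $\mathcal LQ=V(V^\top V)^{-1}(0,-Q/2)$. This is the unique vector $\xi$ in the range of $V$ such that
$$\xi^\top\partial_i\iota_0=0,\qquad-2\xi^\top\partial_{ij}\iota_0=Q_{ij}.$$
This description does not depend on the chart. Thus $\mathcal L$ is well defined and holomorphic on $U(7)$, and real at real points. It satisfies $|\mathcal LQ|\le Cn^2\|Q\|$.

If $Q$ is a field of forms and $\xi=\mathcal LQ$, differentiating $\xi^\top\partial_i\iota_0=0$ gives
$$J_{\iota_0+\xi}^\top J_{\iota_0+\xi}=J_{\iota_0}^\top J_{\iota_0}+Q+J_\xi^\top J_\xi. \tag{7}$$
Define $\xi_0=0$ and
$$\xi_{j+1}=\mathcal L\big(G-J_{\iota_0}^\top J_{\iota_0}-J_{\xi_j}^\top J_{\xi_j}\big).$$
Since $\|G-J_{\iota_0}^\top J_{\iota_0}\|\le C\delta$, we have $|\xi_1|\le m:=Cn^2\delta$ on $U(7)$.

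We claim that $|\xi_{j+1}-\xi_j|\le2^{-j}m$ on $U(7-j/k)$ for $0\le j\le k$. Suppose this holds for all indices below $j$. Then $|\xi_j|,|\xi_{j-1}|\le2m$ on $U(7-(j-1)/k)$. For $|z|<7-j/k$, Cauchy's estimate gives
$$\|J_{\xi_j}^\top J_{\xi_j}-J_{\xi_{j-1}}^\top J_{\xi_{j-1}}\|\le8m^2k^2\,2^{-j}. \tag{8}$$
Applying $\mathcal L$ proves the claim for $j$, because $n^2k^2m=O(\delta_0)$ is small.

Set $\iota=\iota_0+\xi_k$. By (7), its metric error is the matrix in (8) with $j=k$, which proves (4). The bound $|\xi_k|\le2m\le C\delta_0$ proves (5). ∎

### 5.2 Proof of Theorem 3

Let $\mathcal M=\iota(\overline{\Omega(1)})$ and $K'=\operatorname{conv}\mathcal M$. By (5), $|\iota|^2=1+O(\delta_0)$ on $\Omega(2)$, so $K'$ lies in the ball of radius $2$. From now on all points are real. We work in the chart at $y\in Y$, where the first three derivatives of $\iota$ are bounded by $C$ on $|z|\le5$.

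**The reparameterization.** Fix a small constant $c_1$, and take $\delta_0$ much smaller than $c_1^2$. Suppose $|u-\iota(0)|<c_1/8$. By (5), a point of $\overline{\Omega(1)}$ with $|z|\ge c_1$ satisfies
$$|\iota(z)-\iota(0)|^2\ge2(1-e^{-c_1^2/2})-C\delta_0\ge c_1^2/4.$$
Its image is therefore farther from $u$ than $\iota(0)$ is. On $|z|\le c_1$, the function $\frac12|u-\iota(z)|^2$ has Hessian $I+O(c_1+\delta_0)\succeq I/2$. Consequently it has a unique minimizer $\pi(u)$ over $\overline{\Omega(1)}$, and this minimizer lies in $|z|<c_1$. By the implicit function theorem, $\pi$ is smooth and its first two derivatives are bounded by $C$ in the chart.

Choose a smooth function $\chi:\mathbb R^N\to[0,1]$ that equals $1$ near $\iota(Y)$ and vanishes at distance $c_1/10$ or more from $\iota(Y)$. Its first two derivatives can be bounded independently of $N$. Indeed, by [14], a bounded $1$-Lipschitz function on a Hilbert space is within $\varepsilon$ of a $1$-Lipschitz function with $C/\varepsilon$-Lipschitz gradient. Apply this to the truncated distance from $\iota(Y)$, mollify, and compose with a smooth step function.

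Define $q=\chi\cdot X\pi$, extended by zero. It takes values in $\mathcal D$ and satisfies $q(\iota(y))=Xy$. The inclusion $X\Omega(1)\subset2B$ gives $\|XG(y)^{-1/2}\|\le2$, so the derivative bounds hold.

**The nearest point of $\mathcal M$.** Write $J=J_\iota(0)$. Since $J_\pi(\iota(0))=(J^\top J)^{-1}J^\top$, the unprojected step is
$$u=\iota(0)+J\hat v,\qquad\hat v=(J^\top J)^{-1}v=v+O(2^{-k}|v|).$$
Let $h=\pi(u)$ and $\nu=u-\iota(h)$. Then $|h|,|\nu|\le C|\hat v|$ and $J_\iota(h)^\top\nu=0$, so $|J^\top\nu|\le C|\hat v||\nu|$. Taylor's formula gives
$$\nu=J(\hat v-h)-\tfrac12D^2\iota(0)[h,h]+O(|\hat v|^3).$$
Multiplying by $J^\top$ first shows that $\hat v-h$, and hence $\nu$, is $O(|\hat v|^2)$. Repeating the step with this better bound gives
$$h=\hat v-\tfrac12\hat\Gamma(\hat v,\hat v)+O(|\hat v|^3),\qquad\hat\Gamma=(J^\top J)^{-1}J^\top D^2\iota(0).$$
The form $\hat\Gamma$ is the Christoffel symbol of the metric $J_\iota^\top J_\iota$. By (2), (4) and Cauchy's estimate, $\hat\Gamma=\Gamma_y+O(2^{-k})$. Thus the point $y^+$ with coordinate $h$ satisfies the estimate in the theorem.

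**The nearest point of $K'$.** It remains to show that $F(z')=\nu^\top\iota(z')$ is maximized over $\overline{\Omega(1)}$ at $h$. This implies $\Pi_{K'}(u)=\iota(h)$.

Differentiating (5) gives $\hat\Gamma=O(\delta_0)$. With $\varepsilon=(\delta_0+|\hat v|)|\hat v|^2$, we therefore have
$$\nu=-\tfrac12D^2\iota(h)[\hat v,\hat v]+O(\varepsilon).$$
Differentiate (5) twice in $z$ at $h$. This shows that $|F-F_0|\le C\varepsilon$ on all of $\overline{\Omega(1)}$, where
$$F_0(z')=\tfrac12\Big(|\hat v|^2-\big(\hat v^\top(z'-h)\big)^2\Big)e^{-|z'-h|^2/2}.$$
Differentiating in $z'$ as well gives $\|\nabla^2(F-F_0)\|\le C\varepsilon$ on $|z'-h|\le1$. Both $F$ and $F_0$ have zero gradient at $h$. Since $1-e^{-\sigma/2}\ge\frac13\min\{1,\sigma\}$ for $\sigma\ge0$, we conclude that
$$F(z')-F(h)\le\big(-\tfrac16|\hat v|^2+C\varepsilon\big)\min\{1,|z'-h|^2\}.$$
The right side is nonpositive once $\delta_0$ and $c$ are small enough. ∎

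## 6 Analysis of the Small Model

We construct a metric whose geodesic step is Algorithm 1, and then show that Algorithm 1 tolerates the error in Theorem 3. This is the scheme of [10], with ONS in place of OMD. The function $R$ keeps the predictions near $K$, and the damping $\beta$ absorbs the errors.

We prove (1) with $P=O(\kappa^8)$ when $\gamma\le\kappa^{-C}$ and $\log(1/\gamma)=O(\kappa)$. Applying this to $\gamma\kappa^{-C}$ in place of $\gamma$ gives Theorem 2. Note that $\kappa\ge30d$. Set
$$\beta=\frac1{8\kappa},\qquad\zeta=\frac1{27\kappa^2},\qquad\lambda=\frac{C_0\kappa^8}{\gamma},$$
where $C_0$ is a large absolute constant.

### 6.1 The regularizer and the metric

Let $a$ be uniform on $B$, and define
$$\ell_a(x)=\kappa\Big(a^\top x-\max_{x'\in K}a^\top x'\Big),\qquad R(x)=\mathbb E\,e^{\ell_a(x)},\qquad W(x)=\nabla^2R(x).$$

**Lemma 6.** The following hold.

1. $R\le1$ on $K$, and $\{R\le20T\}\subset K_{\tau/2}$.
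2. $0\prec W\preceq\kappa^2RI$, and $D_R(x^*\|x)\ge R(x)-3$ for $x^*\in K$.
3. For complex $h$ with $|h|\le1/\kappa$, we have $\|W(x)^{-1/2}W(x+h)W(x)^{-1/2}-I\|\le2\kappa|h|$. For real vectors, $|\nabla^3R[h_1,h_2,h_3]|\le\kappa\|h_1\|_W\|h_2\|_W|h_3|$.

*Proof.* We have $\ell_a\le0$ on $K$. If $\operatorname{dist}(x,K)=\tau/2$, some unit vector $a_0$ has $\ell_{a_0}(x)=\kappa\tau/2$. The map $a\mapsto\ell_a(x)$ is $3\kappa$-Lipschitz, so it is at least $\kappa\tau/4$ on $(1-\frac\tau{24})a_0+\frac\tau{24}B$. Hence
$$R(x)\ge(\tau/24)^de^{\kappa\tau/4}>20T.$$
The sublevel set is convex and contains $K$, so part 1 follows.

Since $\ell_a(x^*)\le0$ and $e^\ell(\ell-2)\ge-e$,
$$D_R(x^*\|x)\ge\mathbb E\,e^{\ell_a(x)}(\ell_a(x)-1)\ge R(x)-e.$$
The remaining claims follow from $W=\kappa^2\mathbb E[aa^\top e^{\ell_a}]$, the bound $|a|\le1$, and the Cauchy–Schwarz inequality. ∎

The state is $y=(x,A,w)$, with $A$ symmetric, so $n\le3d^2$. Put $Xy=x$, $H=A+wW(x)$ and
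$$Y=\big\{y:\ R(x)\le20T,\ \ \tfrac\lambda2I\preceq A\preceq\lambda T^2I,\ \ \tfrac12\le w\le2\big\}.$$
For a tangent vector $h=(\dot x,\dot A,\dot w)$, let $E_h=H^{-1}(\dot A+\dot wW)$. With $b=\beta/(1-\beta d)$, define
$$G[h,h]=\dot x^\top H\dot x+\frac1{4\gamma}\Big(\operatorname{tr}(E_h^2)+b(\operatorname{tr}E_h)^2+\big(\dot w/w+(1+\zeta)b\operatorname{tr}E_h\big)^2\Big).$$
On $Y$, the matrix $H^{1/2}E_hH^{-1/2}$ is symmetric and has Frobenius norm at most $2\sqrt\gamma\|h\|_y$. Since $(1+\zeta)b\le1/d$ and $wW\preceq H$, it follows that
$$\|\dot x\|_H\le\|h\|_y,\qquad|\dot w|+\|H^{-1/2}\dot AH^{-1/2}\|\le C\sqrt\gamma\,\|h\|_y. \tag{9}$$
In particular, $G$ is positive definite. The same bounds apply to the real and imaginary parts of a complex $h$.

**Lemma 7.** Assumption 2 holds with $\rho=c/\sqrt{d\gamma}$ and $\Lambda=(\kappa T/\gamma)^C$.

*Proof.* The metric is holomorphic wherever $H$ and $w$ are invertible. Move $y\in Y$ by a complex vector $h$ with $\theta=\sqrt\gamma\|h\|_y\le c/\sqrt d$. Since $H\succeq\lambda I/2$, we have $\kappa|\dot x|\le\theta$. By (9) and Lemma 6(3), $w$ changes by $O(\theta)$. The changes in $H$ and $W$ are also $O(\theta)$ after multiplication on both sides by $H(y)^{-1/2}$.

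Fix a real test vector $h'$ with $\|h'\|_y=1$. The matrix $H(y)^{1/2}E_{h'}H(y)^{-1/2}$ has Frobenius norm $O(\sqrt\gamma)$ and changes by $O(\sqrt{d\gamma}\,\theta)$ in that norm. The scalar $\dot w'/w$ is $O(\sqrt\gamma)$ and changes by $O(\sqrt\gamma\,\theta)$. Thus $G[h',h']$ changes by $O(\sqrt d\,\theta)$, which gives the stated $\rho$.

The bound on $\Lambda$ follows from the definition of $Y$ and from $\|W\|\le20\kappa^2T$. ∎

We have $X\Omega(1)\subset K_{\tau/2}+\sqrt{2/\lambda}\,B\subset K_\tau$. Take $k=\lceil C_1\log(\kappa T/\gamma)\rceil$, where $C_1$ is a large constant chosen after $C_0$. The condition $\rho\ge Cn^{10}k^4$ holds when $\gamma\le\kappa^{-C}$ with a large enough exponent. Theorem 3, with $\mathcal D=K_\tau$, now supplies $K'$, $q$ and $\iota$, with $N\le\kappa^C$. Start Algorithm 2 at $u_1=\iota(y_1)$, where $y_1=(0,\lambda I,1)$.

### 6.2 One-step closeness

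**Lemma 8.** Let $y\in Y$, $|g|\le1$ and $s=g^\top H^{-1}g\le2/\lambda$. One step of Algorithm 2 takes $\iota(y)$ to $\iota(y^+)$, where
$$y^+=y+(-H^{-1}g,\Delta A,\Delta w)+e,$$
$$\Delta A=\gamma gg^\top-\gamma\beta s(A-\zeta wW),\qquad\Delta w=-(1+\zeta)\gamma\beta sw,$$
and
$$\|e\|_y\le\sqrt\gamma\,\omega,\qquad\omega=c_0\beta\zeta s+\epsilon.$$
Here $c_0=C/\sqrt{C_0}$ and $\epsilon=C2^{-k}/\sqrt\gamma$.

*Proof.* The vector in Theorem 3 is $v=(v_x,0,0)$ with $v_x=-H^{-1}g$, and $\|v\|_y^2=s$. At every state, $G[v,h]=v_x^\top H\dot x$. Formula (2) therefore gives
$$G[-\tfrac12\Gamma(v,v),h]=-\tfrac w4\nabla^3R[v_x,v_x,\dot x]+\tfrac14v_x^\top(\dot A+\dot wW)v_x.$$
By Lemma 6(3), the first term corresponds to a vector of norm $O(\kappa s/\sqrt\lambda)$.

For $\Delta=(0,\Delta A,\Delta w)$ we have $E_\Delta=\gamma(H^{-1}gg^\top-\beta sI)$ and $b\operatorname{tr}E_\Delta=\gamma\beta s$. The last square in $G$ vanishes on $\Delta$. Hence
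$$G[\Delta,h]=\tfrac14\operatorname{tr}(H^{-1}gg^\top E_h),$$
which is exactly the second term. Since $s^{3/2}\le s\sqrt{2/\lambda}$, Theorem 3 gives $\|e\|_y\le C(\kappa s/\sqrt\lambda+2^{-k})$. Substituting the parameters proves the lemma. ∎

We can make $c_0$ as small as we wish by choosing $C_0$. We can then make $\epsilon$ smaller than any fixed power of $\gamma/(\kappa T)$ by choosing $C_1$.

### 6.3 Tolerance to perturbations

For $x^*\in K$, define the potential
$$\Phi(y)=\tfrac12\|x-x^*\|_A^2+wD_R(x^*\|x).$$

**Lemma 9.** In the setting of Lemma 8, with $r=g^\top(x-x^*)$,
$$\Phi(y^+)-\Phi(y)\le-r+\tfrac\gamma2r^2+C\kappa s+1/T.$$

*Proof.* Write $p=x-x^*$, $D=D_R(x^*\|x)$ and $M=1+\|p\|_H^2+D$. On $Y$ we have $|p|\le3$ and $M\le(\kappa T/\gamma)^C$. The derivative of $\Phi$ in the direction $h$ is
$$\dot x^\top Hp+\tfrac12p^\top\dot Ap+\dot wD.$$

On the unperturbed update, this derivative equals $-r+\frac\gamma2r^2-\gamma\beta s\,\Xi$, where
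$$\Xi=\tfrac12\|p\|_A^2-\tfrac\zeta2w\|p\|_W^2+(1+\zeta)wD.$$
Lemma 6(2) gives $\zeta\|p\|_W^2\le D/3+1$. Therefore
$$\Xi\ge\tfrac\zeta2\|p\|_H^2+w\big(D-\zeta\|p\|_W^2\big)\ge\tfrac\zeta2M-3.$$

By (9), the derivative in the direction $e$ is at most
$$\omega\sqrt{\gamma M}+C\gamma\omega M\le C\omega(1+\gamma M).$$

It remains to bound the Taylor remainder for $h=y^+-y$. This displacement satisfies
$$\|\dot x\|_H^2\le C(s+\epsilon)\le C/\lambda,\qquad|\dot w|+\|H^{-1/2}\dot AH^{-1/2}\|\le C\gamma(s+\epsilon).$$
So $H$, $W$ and $w$ change by at most a factor $2$ along the segment. At an intermediate point, marked by primes, the second derivative of $\Phi$ is
$$\dot x^\top H'\dot x+w'\nabla^3R(x')[\dot x,\dot x,p']+2\dot x^\top(\dot A+\dot wW')p'.$$
By Lemma 6(3), the first two terms are $O(\kappa(s+\epsilon))$. The last is at most $C\lambda^{-1/2}\gamma(s+\epsilon)\sqrt M\le C\gamma\omega M$.

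Adding the three contributions gives
$$\Phi(y^+)-\Phi(y)\le-r+\tfrac\gamma2r^2+C\kappa s+\big(Cc_0-\tfrac12\big)\gamma\beta\zeta sM+C\kappa\epsilon M,$$
with constants that do not depend on $C_0$ or $C_1$. Choose $C_0$ so that $Cc_0\le1/2$. Then choose $C_1$ so that the last term is at most $1/T$. ∎

### 6.4 Proof of Theorem 2

We first show by induction that the states remain in $Y$. Suppose $y_1,\dots,y_t\in Y$, where $t\le T$.

For $i\le t$, inequality (9) bounds the error in $A_{i+1}$ on both sides by $C\gamma\omega H_i\preceq\gamma\beta\zeta s_iH_i+I/T$. Put $\vartheta_i=2\gamma\beta s_i+2/(\lambda T)$. Lemma 8 then gives
$$(1-\vartheta_i)A_i+\gamma g_ig_i^\top\preceq A_{i+1}\preceq A_i+3TI,\qquad|w_{i+1}/w_i-1|\le\vartheta_i. \tag{10}$$
In the lower bound, the term $\gamma\beta\zeta s_iw_iW_i$ of the update cancels the part of the error that is proportional to $W_i$. The upper bound uses $\zeta\|W_i\|\le T$.

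By (10), $A_{t+1}\preceq(\lambda+3T^2)I\preceq\lambda T^2I$. Since $g_i^\top A_i^{-1}g_i\ge s_i$ and $\beta d\le1/16$, we also have
$$\log\frac{\det A_{i+1}}{\det A_i}\ge\frac{\gamma s_i}2-2d\vartheta_i\ge\frac{\gamma s_i}4-\frac{4d}{\lambda T}.$$
Summing gives
$$\gamma\sum_{i\le t}s_i\le8d\log T+16d/\lambda\le\kappa. \tag{11}$$
Thus $\sum_{i\le t}\vartheta_i\le\frac14+\frac2\lambda\le\frac12$. By (10), $A_{t+1}\succeq\lambda I/2$ and $w_{t+1}\in[\frac12,2]$.

Next apply Lemma 9 with $x^*=0$. The potential starts at zero and grows by at most $4$ per round. By Lemma 6(2), $R(x_{t+1})\le8T+3\le20T$. Hence $y_{t+1}\in Y$, which completes the induction.

Finally, fix any $x^*\in K$. We have $\Phi(y_1)\le\lambda/2+1+\kappa\le\lambda$ and $\Phi(y_{T+1})\ge0$. Summing Lemma 9 and using (11),
$$\sum_tr_t\le\frac\gamma2\sum_tr_t^2+\lambda+\frac{C\kappa^2}\gamma+1\le\gamma\sum_tr_t^2+\frac{O(\kappa^8)}\gamma.\qquad∎$$

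## 7 Analysis of the Lower Bound

*Proof of Theorem 4.* We use the zero loss and the losses $\frac18(x-b)^2$ with $|b|\le2$. On $[-2,2]$ they are $1$-Lipschitz and $\frac14$-exp-concave.

Each learner has a scalar state $\theta_t$ in an interval $I$. It predicts $\phi(\theta_t)$, where $\phi$ is continuous and nondecreasing.

- For OMD, $\theta$ is the dual variable and $\theta_{t+1}=\Pi_I(\theta_t-\eta_tg_t)$. In the lazy version, $I=\mathbb R$.
- For the flow, $u$ stays on one integral curve $u(\theta)$ of $\nabla q$. Here $\phi(\theta)=q(u(\theta))$, $\phi'=|\nabla q|^2$ and $\dot\theta=-f_t'(\phi(\theta))$.

In both cases the state moves by at most $\eta_t$ in round $t$, and it does not move on a zero loss. Moreover, suppose $\theta_t$ lies in an open subinterval of $I$ that is shorter than $\eta_t/8$, and that $|f_t'\circ\phi|\ge1/8$ on this subinterval. Then $\theta_{t+1}$ lies outside it.

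Let $Q\ge1$ bound the regret on all such sequences, and let $m=\lfloor32Q\rfloor+1$. If $m>T/2$ we are done, so assume otherwise. By symmetry, assume $x_1\le0$.

**Most steps are large.** Use $b=1$ on any set $S$ of $m$ rounds, and the zero loss elsewhere. The learner must at some time predict above $1/2$, since otherwise its regret is at least $m/32>Q$. So for $x\in[0,\frac12]$ we may define $\theta(x)$ as the least $\theta\ge\theta_1$ with $\phi(\theta)=x$. The same argument shows that
$$\sum_{t\in S}\eta_t\ge\Delta:=\theta(\tfrac12)-\theta_1>0.$$
Since $S$ was arbitrary, fewer than $m$ rounds have $\eta_t<\Delta/m$.

**Large steps are costly.** Divide $[0,\frac12]$ into $9m$ equal intervals. For one of them, say $[x',x'']$, the interval $J=(\theta(x'),\theta(x''))$ has length at most $\Delta/(9m)$. Let $x^*$ be the midpoint of $[x',x'']$, and use $b_t=x^*\pm1$ with independent fair signs.

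Whenever $\eta_t\ge\Delta/m$, the states $\theta_t$ and $\theta_{t+1}$ cannot both lie in $J$. Thus at least $(T-m)/2\ge T/4$ rounds have $|x_t-x^*|\ge1/(36m)$. The expected regret against $x^*$ satisfies
$$Q\ge\frac18\sum_t\mathbb E(x_t-x^*)^2\ge\frac{cT}{m^2}.$$
Since $m\le33Q$, this gives $Q^3\ge cT$. ∎
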